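# How Far Optimism Goes in Timing Bandits: A Tight Lower Bound for Per-Arm LCB Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

In a timing bandit, a learner chooses among $K$ update intervals over $T$ slots, and a long interval reveals the cost of every shorter one. Lin, Su, Wang and Chen introduced the problem and obtained $\tilde O(\sqrt T+K^2)$ regret by arm elimination. They left open the regret of SA-LCB, the lower confidence bound (LCB) algorithm that performs best in their experiments when $K$ is small.

We determine, up to logarithmic factors, what this algorithm and every retuning of it can achieve. Any LCB rule whose radius for each arm is a nonincreasing function of that arm's sample count has worst-case regret $\Omega(\min\{K^{3/2},T^{3/4}\})$. For SA-LCB, a $K^{3/2}$ loss persists even after a long free warm start. Conversely, SA-LCB has regret $\tilde O(\sqrt T+\min\{K^{3/2},T^{3/4}\})$. It is therefore near-optimal within its class, and it attains $\tilde O(\sqrt T)$ exactly when $K=\tilde O(T^{1/3})$. Finally, an LCB rule that pools sample counts across ages has regret $\tilde O(\sqrt T)$ after its first pull, for every $K$.

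## 1 Introduction

A deployed model or a digital twin loses accuracy as it ages, and every refresh has a price. If the loss is unknown, the refresh interval has to be learned while the system runs. Lin, Su, Wang and Chen [1] formalized this task as a *timing bandit*. Arm $k$ means waiting $k$ slots and then updating. A pull of arm $k$ yields a sample of each of the arms $1,\dots,k$, and the sample of a long arm is accurate because it averages many independent costs. Their elimination algorithm BCAE uses both facts to remove all polynomial dependence on $K$ from the leading term of the regret.

The simplest algorithm for the problem has remained unexplained. It subtracts a confidence radius from each empirical cost and pulls the minimizer. This rule, called SA-LCB in [1], has the lowest regret in their simulations for small $K$ and loses its lead as $K$ grows. Both its analysis and the design of a purely LCB-based algorithm are left open [1, Secs. 5.3 and 6.2]. The usual argument gives only $\tilde O(\sqrt{KT})$.

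The difficulty is the order of the pulls. Elimination can pull a long arm first and learn about the shorter arms for free. An LCB rule may instead visit the arms from short to long and pay for each one separately. We call this a *sweep*, and we determine how much sweeps can cost. Our **contributions** are as follows.

▷ In Sec. 4.1, we prove an $\Omega(\min\{K^{3/2},T^{3/4}\})$ lower bound for every *per-arm LCB rule*. The radii may depend arbitrarily on the arm, $K$ and $T$, and they need not be valid confidence radii.

▷ In Sec. 4.2, we show that the loss of SA-LCB is not merely a start-up effect. For $K=T^{2/5}$, its regret remains $\Omega(T^{3/5})$ after $\Theta(T^{4/5})$ slots of free data.

▷ In Sec. 5.1, we prove a matching upper bound for SA-LCB. The proof follows a potential along the suffix minima of the pull sequence. The noise met on the way fills a staircase-shaped region, and all such regions can be controlled at once.

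▷ In Sec. 5.2, we give an LCB rule outside the per-arm class with regret $\tilde O(\sqrt T)$. At $K=\sqrt T$, it beats every per-arm rule by a factor $\tilde\Omega(T^{1/4})$ in the worst case.

## 2 Related Work

**Table 1.** Worst-case regret in timing bandits, excluding the initial pull. Here $H=\min\{K,\sqrt T\}$.

| Algorithm | Upper bound | Lower bound |
|---|---|---|
| BCAE [1], bounded update costs | $\tilde O(\sqrt T+K^2)$ | $\Omega(\sqrt T)$ |
| SA-LCB, usual argument | $\tilde O(\sqrt{KT})$ | $\Omega(\sqrt T)$ |
| Every per-arm LCB rule (this work) | | $\Omega(\sqrt T+H^{3/2})$ |
| SA-LCB (this work) | $\tilde O(\sqrt T+H^{3/2})$ | $\Omega(\sqrt T+H^{3/2})$ |
| Pooled LCB (this work) | $\tilde O(\sqrt T)$ | $\Omega(\sqrt T)$ |

The $\Omega(\sqrt T)$ terms are from [1, Proposition 9].

**Optimism with Side Observations.** Caron et al. [2] introduced UCB with side observations. For undirected feedback graphs, Lykouris, Tardos and Wali [3] bounded its regret through the independence number. Consecutive feedback is directed, so their bound does not apply. Zhao and Chen [4] analyzed elimination under one-sided feedback and left the analysis of UCB open. In these models every pull takes one round. Our rates come from two features of timing bandits: pulls have different lengths, and the noise of an arm is a prefix sum. Related models with timing decisions include controlled restarts [5] and block replacement [6].

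**Limits of Index Rules.** Lattimore and Szepesvári [7] showed that optimism is not asymptotically optimal in linear bandits. Gore and Kalyanakrishnan [8] ruled out logarithmic regret for a class of local index rules in classical bandits. The closest lower bound is that of Wen, Han and Zhou [9], who follow UCB on a deterministic instance to show that it is suboptimal in combinatorial bandits with graph feedback. We also use deterministic trajectories, but our learner pulls one arm at a time and our bound covers arbitrary arm-dependent radii. The bursts of exploration in Sec. 4.2 are related to those studied by Boone [10] for classical UCB.

**Borrowed Tools.** Sums of noise under monotone staircases are classical in up-right matching [11, 12]. Lemma 6 is an elementary dyadic bound of that kind. The radius in Sec. 5.2 has the form used by ESCB for combinatorial semi-bandits [13].

## 3 Model and Problem Formulation

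### 3.1 System Model

We use the model of [1], with degradation costs scaled to $[0,1]$ and $2\le K\le T$. Costs are independent across slots. The law of the cost depends only on the age $j$ and has unknown mean $\tilde g(j)$. An update at age $k$ costs a known amount $C(k)\ge0$. Write

$$\mu_k=\frac1k\Big(C(k)+\sum_{j\le k}\tilde g(j)\Big),\qquad \mu^*=\min_k\mu_k,\qquad \Delta_k=\mu_k-\mu^*.$$

Number the pulls $u=1,2,\dots$, and let $k_u$ be the arm of pull $u$. For the analysis, draw at each pull a whole row $(\xi_{u,j})_{j\le K}$ of centered degradation costs, of which only the first $k_u$ are used. The pull takes $k_u$ slots and gives each arm $k\le k_u$ the sample

$$\mu_k+\frac1k\sum_{j\le k}\xi_{u,j}.$$

Let $m_k(u)$ and $\bar\mu_k(u)$ be the number and the average of the samples of arm $k$ before pull $u$. The count $m_k(u)$ is nondecreasing in $u$ and nonincreasing in $k$. Throughout,

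$$L=\log(\sqrt K\,T)>1,\qquad \Lambda=\log_2(2K),\qquad H=\min\{K,\sqrt T\}.$$

Constants hidden by $O$ and $\Omega$ are absolute.

### 3.2 Per-Arm LCB Rules

A *per-arm LCB rule* is given by nonincreasing functions $b_1,\dots,b_K:\mathbb N\to\mathbb R$. They may depend on $K$ and $T$. They do not depend on $C$, which has no effect on estimation errors. Like BCAE, the rule starts with $k_1=K$. After that it pulls an arm minimizing the index

$$I_k(u)=\bar\mu_k(u)-b_k(m_k(u)),$$

with any non-anticipating tie-breaking. SA-LCB is the rule with the radius of [1, Lemma 4], namely

$$r_k(u)=\sqrt{\frac{L}{k\,m_k(u)}}.$$

### 3.3 Performance Metric

Let the rule run indefinitely, and let $U$ be the number of pulls completed within $T$ slots. We study

$$\mathrm{Reg}=\sum_{u=2}^{U}k_u\Delta_{k_u}.$$

The regret $R(T)$ of [1] also includes the initial pull and the unfinished last cycles of the learner and the benchmark. Relative to $\mu^*$ per slot, an unfinished cycle costs between $-K\mu^*$ and $K$. Hence

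$$\big|R(T)-\mathbb E\,\mathrm{Reg}-K\Delta_K\big|\le K(1+\mu^*).\tag{1}$$

Our upper bounds therefore hold for $R(T)$ after adding $O(K+C(K))$. All our hard instances have $\mu^*\le1/2$, so on them $R(T)\ge\mathbb E\,\mathrm{Reg}-2K$.

## 4 Lower Bounds for Per-Arm Optimism

### 4.1 A Barrier for Every Radius

A pull of arm $k$ leaves the index of every longer arm unchanged, even though it observes almost all of the cost of arm $k+1$. This is what makes sweeps possible.

**Lemma 1 (Sweep).** *Let $D$ be a set of arms whose indices after the initial pull strictly increase with $k$. Suppose no arm outside $D$ is pulled while the longest arm of $D$ has only one sample. Then pulls $2,\dots,|D|+1$ are all in $D$, and the arms of $D$ are first pulled in increasing order, with none skipped.*

Indeed, arms longer than all those pulled since initialization keep their initial indices. Among such arms in $D$, only the shortest can be a minimizer. Each pull therefore advances by at most one position in $D$.

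**Theorem 2.** *Let $K\ge4$ and $T\ge\max\{2K,16\}$. For every per-arm LCB rule there is an instance with*

$$\mathbb E\,\mathrm{Reg}=\Omega\big(\min\{K^{3/2},T^{3/4}\}\big).$$

The proof is in Appendix A. It compares the radii on a block of short arms with those on a block of long arms. If the long arms have noticeably larger radii, the rule can be made to sweep them while a short arm is optimal. Otherwise, one unlucky sample hides an optimal long arm behind a sweep of the short arms. Either way, the rule makes $\Theta(H)$ pulls of length $\Theta(H)$ at gap $\Omega(H^{-1/2})$.

*Remark 1.* The instance has $C(k)\le(\omega+2)k$, where $\omega=\max_kb_k(1)-\min_kb_k(1)$. For SA-LCB, $\omega\le\sqrt L$. Every arm that receives a second sample during the sweep is noiseless. The proof thus also covers radii that depend on the empirical variance, provided they are nonincreasing in the count at variance zero.

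For SA-LCB itself, neither noise nor an irregular update cost is needed.

**Proposition 3.** *Let $T\ge\max\{2K,400\}$ and $q=\lfloor H\rfloor\ge L/4$. On some instance with $C\equiv0$ and deterministic nondecreasing degradation, SA-LCB has $\mathrm{Reg}\ge q^{3/2}\sqrt L/16$.*

The proof is in Appendix B.

### 4.2 The Barrier Survives a Warm Start

If every arm starts with $n$ samples, the plausible gaps shrink by a factor $\sqrt n$. One might expect a sweep to become cheaper by the same factor. Noise prevents this.

**Theorem 4.** *Let $K$ exceed an absolute constant, let $1\le n\le K^2$, and let $T\ge10K^2\sqrt n$. Replace the initial pull of SA-LCB by $n$ pulls of arm $K$ that take no time and cost nothing. On some instance with nondecreasing $\tilde g$ and $C$, the pulls completed in the next $T$ slots have expected regret $\Omega(K^{3/2})$.*

The proof is in Appendix C. The rule cannot move past an arm until that arm's index exceeds its starting value. A noisy index overshoots when it does so, and the next arm inherits none of the overshoot. Pulls must pay for this lost progress, and their larger number cancels the smaller gap.

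## 5 Algorithms and Regret Analysis

### 5.1 A Matching Bound for SA-LCB

The analysis uses three events. The first is the clean event of [1]. The second limits overestimation to slightly less than half a radius. With $\theta=0.48$, let

$$\mathcal E=\{|\bar\mu_k(u)-\mu_k|\le r_k(u)\ \text{ for all }k\le K,\ 2\le u\le U\},$$

$$\mathcal O=\{\bar\mu_k(u)-\mu_k\le\theta\,r_k(u)\ \text{ for all }k\le H,\ 2\le u\le U\}.$$

The third event controls noise shared between arms. Fix powers of two $h\le K$ and $m\le2T$. Call a pull $u\ge2$ *selected* for $(h,m)$ if $k_u\ge h$ and $m_{k_u}(u)\le m$. List the noise rows of the selected pulls in order, padding with independent rows if necessary. Let $\xi^{h,m}$ be the array formed by the first $T$ rows. Let $\mathcal B$ be the event that

$$\Big|\sum_{(n,j)\in Q}\xi^{h,m}_{n,j}\Big|\le2\sqrt{L|Q|}$$

for all $(h,m)$ and all rectangles $Q$ of consecutive rows and consecutive columns.

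**Lemma 5.** *We have $\mathbb P(\mathcal E^c)\le2/T$, $\ \mathbb P(\mathcal B^c)\le1/T$, and $\mathbb P(\mathcal O^c)=O\big(H(KT^2)^{-2/9}\log T\big)$.*

Control of rectangles gives control of all staircases, including those chosen after seeing the noise.

**Lemma 6 (Staircase Bound).** *On $\mathcal B$, take any $N$ consecutive rows of $\xi^{h,m}$, renumbered $1,\dots,N$. For any arms $h\le\kappa_1\le\dots\le\kappa_N<2h$, the numbers $Z_n=\kappa_n^{-1}\sum_{j\le\kappa_n}\xi^{h,m}_{n,j}$ satisfy*

$$|Z_n|\le2\sqrt{L/h},\qquad\Big|\sum_{n\le N}Z_n\Big|\le2\Lambda\sqrt{LN/h}.$$

Both lemmas are proved in Appendix D.

Say that pull $u$ has *type* $(h,m)$ if

$$2\le u\le U,\qquad k_u\le H,\qquad h\le k_u<2h,\qquad m/2<m_{k_u}(u)\le m.$$

Let $N_{h,m}$ be the number of such pulls. Counting arm by arm gives $N_{h,m}\le hm$, which leads to $\tilde O(\sqrt{KT})$. The main step is a much smaller bound.

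**Lemma 7 (Counting Pulls).** *On $\mathcal E\cap\mathcal O\cap\mathcal B$, we have $N_{h,m}=O(\Lambda^2m+h\sqrt m)$.*

The proof is in Appendix E. Within a suitable time window, we follow the shortest arm that still has a selected pull to come. This arm only moves upward, and every selected pull samples it. We track its sample count times the distance of its index from a fixed level. Each sample adds a positive drift to this potential, and switching to a longer arm never lowers it. Lemma 6 bounds the accumulated noise. The term $h\sqrt m$ pays for one discarded sample at each switch, which is the overshoot exploited in Theorem 4.

**Theorem 8.** *On every instance, SA-LCB satisfies*

$$\mathbb E\,\mathrm{Reg}=O\Big(\Lambda^{3/2}\sqrt{LT}+\Lambda\sqrt L\,\min\{K^{3/2},T^{3/4}\}\Big).$$

The proof is in Appendix F. Under the hypotheses of Proposition 3, the second term is tight within the factor $\Lambda$. Since $H^{3/2}\le K^2$, the guarantee is never worse, up to logarithms, than the one proved for BCAE in [1].

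Every algorithm has worst-case regret $R(T)=\Omega(\sqrt T)$ on instances with bounded costs [1, Proposition 9]. By (1), this carries over to $\mathbb E\,\mathrm{Reg}$ when $K\le T^{1/3}$. For larger $K$ it follows from Theorem 2 for per-arm rules. Thus, in the range of Theorem 2,

$$\inf_{\text{per-arm LCB rules}}\ \ \sup_{\text{instances}}\ \mathbb E\,\mathrm{Reg}=\tilde\Theta\Big(\sqrt T+\min\{K^{3/2},T^{3/4}\}\Big),$$

and SA-LCB attains this rate.

### 5.2 Pooled LCB

To avoid sweeps, a pull of a short arm should also shrink the radii of longer arms. Age $j$ has been observed $m_j(u)$ times before pull $u$. Round this count down to a power of two $\hat m_j(u)$, and let $\hat g_j(u)$ be the average of the first $\hat m_j(u)$ observations at age $j$. Put

$$V_k(u)=\sum_{j\le k}\frac1{\hat m_j(u)},\qquad\Gamma=\log_2(2T),\qquad\beta=\sqrt{2L\Gamma}.$$

*Pooled LCB* starts with arm $K$ and then pulls a minimizer of

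$$\frac1k\Big(C(k)+\sum_{j\le k}\hat g_j(u)-\beta\sqrt{V_k(u)}\Big).$$

**Theorem 9.** *On every instance, Pooled LCB satisfies $\mathbb E\,\mathrm{Reg}=O\big(\sqrt{T\log K}\,\log^{3/2}T\big)$.*

The proof is in Appendix G. The barrier of Theorem 2 therefore comes from per-arm radii, and an optimistic rule can avoid it.

## 6 Conclusion

Up to logarithms, SA-LCB is the best per-arm LCB rule for timing bandits. Its worst-case regret is of order $\sqrt T$ until $K=T^{1/3}$, then $K^{3/2}$ until $K=\sqrt T$, and $T^{3/4}$ afterwards. This agrees in direction with the experiments of [1], although worst-case bounds with large constants cannot explain a particular simulation. Our lower bound does not cover radii that depend on the current time or on the update costs. The best rate for those rules remains open, as do the exact logarithmic factors for SA-LCB.

## Appendix

We use two standard facts. The first is Hoeffding's inequality in maximal form [14]. If $X_1,\dots,X_N$ are independent, centered, and each confined to an interval of length one, then for $a>0$,

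$$\mathbb P\Big(\max_{n\le N}\sum_{i\le n}X_i\ge a\Big)\le e^{-2a^2/N}.\tag{2}$$

Second, let $S=\mathrm{Bin}(q,\frac12)-\frac q2$. Then $\mathbb ES^2=q/4$ and $\mathbb ES^4\le3(q/4)^2$. The Paley–Zygmund inequality gives $\mathbb P(S^2\ge q/16)\ge3/16$, so by symmetry

$$\mathbb P(S\ge\sqrt q/4)\ge3/32.\tag{3}$$

## A Proof of Theorem 2

Put $q=\lfloor H/4\rfloor\ge H/8$ and $\varepsilon=1/(64\sqrt q)$. Abbreviate $b_k(1)$ to $b_k$, and let

$$A=\{q+1,\dots,2q\},\qquad B=\{3q+1,\dots,4q\}.$$

Let $y$ and $z$ minimize $b_k$ over $A$ and $B$, respectively. Any $q$ pulls from $A\cup B$ that directly follow initialization finish in time, because $K+4q^2\le T$.

In both cases below, $\tilde g\equiv\frac12$ and $C(k)=k\Delta_k$, where we prescribe nonnegative gaps, one of them zero. Every arm whose gap is not specified gets $\Delta_k=\omega+2$, with $\omega$ as in Remark 1. The index of such an arm is always at least

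$$\Delta_k-b_k\ge2-\min_jb_j.$$

The arms to be swept will have initial indices at most $1-\min_jb_j$. So the unspecified arms are not pulled during the sweep.

**Case 1: $b_z>b_y+\varepsilon$.** Let every degradation cost equal $\frac12$. Set $\Delta_y=0$ and

$$\Delta_k=b_k-b_y-\varepsilon+\frac{\varepsilon k}{8q}>\frac{3\varepsilon}8\qquad(k\in B).$$

The initial index of $k\in B$ is $\frac12-b_y-\varepsilon+\varepsilon k/(8q)$. It strictly increases with $k$ and is less than $\frac12-b_y$. The index of $y$ is always at least $\frac12-b_y$, since its radius is nonincreasing. Lemma 1 with $D=B$ gives

$$\mathrm{Reg}\ge q\cdot3q\cdot\frac{3\varepsilon}8\ge q^2\varepsilon.$$

**Case 2: $b_z\le b_y+\varepsilon$.** Let the costs at ages $2q+1,\dots,3q$ be Bernoulli$(\frac12)$, and let all others equal $\frac12$. Set $\Delta_z=0$ and

$$\Delta_k=b_k-b_z+2\varepsilon+\frac{\varepsilon k}{4q}\ge\varepsilon\qquad(k\in A).$$

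The arms of $A$ are noiseless. Their initial indices strictly increase with $k$ and are at most $\frac12-b_z+3\varepsilon$. By (3), with probability at least $3/32$ the initial index of $z$ is at least

$$\frac12-b_z+\frac{\sqrt q}{4z}\ge\frac12-b_z+4\varepsilon.$$

Pulls in $A$ do not change this index. On this event, Lemma 1 with $D=A$ gives $\mathrm{Reg}\ge q^2\varepsilon$.

In both cases, $\mathbb E\,\mathrm{Reg}\ge\frac3{32}q^2\varepsilon=\Omega(H^{3/2})$. ∎

## B Proof of Proposition 3

Let $\Delta=\frac12\sqrt{L/q}\le1$. The degradation is $0$ at age $1$, $\Delta$ at ages $2,\dots,q$, and $1$ afterwards. Then $\mu^*=0$, the means $\mu_k$ are nondecreasing, and $k\Delta_k=(k-1)\Delta$ for $k\le q$. The initial indices strictly increase with $k$, so Lemma 1 applies to the set of all arms.

If some pull $2\le u\le U$ is of arm $q$, then each of the arms $2,\dots,q$ has completed a pull. In that case $\mathrm{Reg}\ge\Delta q(q-1)/2\ge\Delta q^2/4$.

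Otherwise, arm $q$ keeps its initial index, which is at most $-\Delta$, through pull $U$. Arm $1$ is then pulled only when $\sqrt{L/m_1}\ge\Delta$, and hence at most $4q$ times. The first unfinished pull has length at most $q$. This leaves at least $T-K-5q\ge T/4\ge q^2/4$ slots in completed pulls with gap at least $\Delta/2$.

In both cases, $\mathrm{Reg}\ge\Delta q^2/8=q^{3/2}\sqrt L/16$. ∎

## C Proof of Theorem 4

**The instance.** Put

$$q=\Big\lfloor\frac{K-1}2\Big\rfloor,\qquad\Delta=\frac12\sqrt{\frac L{Kn}},\qquad\delta=4K\Delta=2\sqrt{\frac{LK}n}.$$

The costs at ages $2,\dots,q+1$ are Bernoulli$(\frac12)$, and all others equal $\frac12$. Let $C(1)=0$ and $C(k)=k\Delta$ for $k\ge2$. Arm $1$ is optimal, and every other arm has gap $\Delta$.

Let $W$ be the total centered noise in the free pulls. By symmetry and (2), the event $-\sqrt{Kn}\le W\le0$ has probability at least $1/3$. Condition on free data in this event. The starting index of an arm $k>q$ is

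$$\lambda_k=\frac12+\Delta+\frac W{kn}-\sqrt{\frac L{kn}}.$$

These values strictly increase with $k$. They also satisfy $\lambda_K\le\frac12-\Delta$ and $k(\mu_k-\lambda_k)\le\delta$.

**Passing one arm.** We may generate the noise from an independent stack of rows for each arm, used when that arm is pulled. For $q<k\le2q$, let $S_{k,i}$ be the total noise in the $i$-th pull of arm $k$. These variables are independent copies of $S$ in (3). Define

$$\tau_k=\min\Big\{t\ge1:\sum_{i\le t}(S_{k,i}+\delta)>0\Big\},$$

which is finite almost surely.

Consider the first pull of an arm longer than $k$. That arm still has its starting index, so $I_k>\lambda_k$ at this moment. Until then, all new samples of $k$ have come from its own pulls. The quantity

$$km_k(I_k-\lambda_k)=km_k(\bar\mu_k-\lambda_k)-\sqrt{Lkm_k}$$

starts at zero, and the $i$-th such pull raises it by at most $S_{k,i}+\delta$. So arm $k$ has been pulled at least $\tau_k$ times. Consequently, the first pull of arm $K$ is preceded by at least

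$$N=\sum_{k=q+1}^{2q}\tau_k$$

pulls of regret at least $q\Delta$ each.

**Adding the overshoots.** Concatenate the $q$ stopped sequences and continue with fresh steps. Each $\tau_k$ is a stopping time, so the result is a random walk with i.i.d. steps distributed as $S+\delta$.

Each of the $q$ pieces has a positive sum. By (3) and (2), for large $q$ there is probability at least $3/4$ that at least $q/16$ pieces have $S_{k,1}\ge\sqrt q/4$. Each such piece has length one and sum at least $\sqrt q/4$. On this event, the walk is at least $q^{3/2}/64$ at time $N$.

Let

$$N_0=\min\Big\{\frac{q^{3/2}}{128\,\delta},\ \frac{q^2}{128^2}\Big\}.$$

If in addition $N\le N_0$, then the centered walk reaches $q^{3/2}/128$ within $N_0$ steps. By (2), this has probability at most $e^{-2}$. Hence $\mathbb P(N>N_0)\ge\frac34-e^{-2}>\frac12$. Since $n\le K^2$ gives $\delta\ge2/\sqrt K$,

$$N_0\,q\Delta=\Omega\big(\min\{K^{3/2},K^2\delta\}\big)=\Omega(K^{3/2}).$$

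**The horizon.** Suppose $N>N_0$. If a pull of arm $K$ is completed within $T$ slots, the regret is at least $N_0q\Delta$.

Otherwise, arm $K$ keeps the index $\lambda_K\le\frac12-\Delta$ through all completed pulls. Arm $1$ is then pulled only when $m_1\le L/\Delta^2=4Kn$. Completed pulls of gap $\Delta$ therefore fill at least $T-K-4Kn\ge T/2$ slots, where we used $T\ge10K^2\sqrt n\ge10Kn$. The regret is then at least $T\Delta/2\ge K^{3/2}$.

Thus the regret is $\Omega(K^{3/2})$ with probability at least $1/6$. ∎

## D Proofs of Lemmas 5 and 6

**Lemma 5.** Whether a pull samples a given arm is decided before its row is drawn. The same is true of whether it is selected for a given pair $(h,m)$. After padding, the successive samples of each arm are therefore i.i.d., and so are the rows of each $\xi^{h,m}$, with their original laws.

Let $W_{k,x}$ be $k$ times the sum of the first $x$ centered samples of arm $k$. It is a sum of $kx$ variables of the kind in (2). Hence

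$$\mathbb P\big(|W_{k,x}|>\sqrt{Lkx}\big)\le2e^{-2L}=\frac2{KT^2}.$$

A union bound over $k\le K$ and $x\le T$ handles $\mathcal E$.

For $\mathcal B$, there are at most $2KT$ arrays and $K^2T^2$ rectangles in each. Each rectangle fails with probability at most $2e^{-8L}=2K^{-4}T^{-8}$. The total is at most $1/T$.

For $\mathcal O$, put $\gamma=9\theta^2/2>1$. By (2), for each integer $i\ge0$,

$$\mathbb P\big(\exists x\in[\gamma^i,\gamma^{i+1}):\ W_{k,x}>\theta\sqrt{Lkx}\big)\le e^{-2\theta^2L/\gamma}=(KT^2)^{-2/9}.$$

Sum over $k\le H$ and the $O(\log T)$ ranges that cover $[1,T]$. ∎

**Lemma 6.** The first bound is $\mathcal B$ applied to a single row.

For the second, partition the ages $1,\dots,\kappa_n$ according to the binary expansion of $\kappa_n$. The interval $(2a\,2^i,(2a+1)2^i]$ appears exactly when $\lfloor\kappa_n/2^i\rfloor=2a+1$. Since $\kappa_n$ is monotone, this happens for a set of consecutive rows, say $N_{i,a}$ of them.

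For fixed $i$, there are at most $h/2^i$ values of $a$, and $\sum_aN_{i,a}\le N$. By $\mathcal B$ and Cauchy–Schwarz, the rectangles of width $2^i$ contribute at most

$$\sum_a2\sqrt{L\,2^iN_{i,a}}\le2\sqrt{LhN}$$

in absolute value. There are $\log_2(2h)\le\Lambda$ widths, so $|\sum_n\kappa_nZ_n|\le2\Lambda\sqrt{LhN}$.

The same bound holds for every initial segment of the rows. Summation by parts with the nonincreasing weights $1/\kappa_n\le1/h$ gives the claim. ∎

## E Proof of Lemma 7

Put $r=\sqrt{L/(hm)}$ and $\eta=(\frac12-\theta)/4=1/200$. Let $\ell_u=\min_kI_k(u)$ be the index of the arm pulled at $u$, and let $\lambda_u=\max_{2\le v\le u}\ell_v$.

**Step 1: a window with an almost constant level.** On $\mathcal E$, we have $\ell_u\le\mu^*$ for all $2\le u\le U$. A pull of type $(h,m)$ has $r_{k_u}(u)\le\sqrt2\,r$, so for such a pull

$$\mu^*-3r\le\ell_u\le\lambda_u\le\mu^*.\tag{4}$$

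Divide $[\mu^*-3r,\mu^*]$ into $600$ intervals of length $\eta r$. Group the pulls of type $(h,m)$ by the interval containing $\lambda_u$. It suffices to bound the size of one nonempty group.

Let $v_1<\dots<v_N$ be all the pulls selected for $(h,m)$ from the first pull of the group to its last, inclusive. They contain the group, and they occupy consecutive rows of $\xi^{h,m}$. With $\lambda=\lambda_{v_N}$,

$$\ell_{v_n}\le\lambda\quad\text{for all }n,\qquad\lambda_{v_1}\ge\lambda-\eta r.\tag{5}$$

**Step 2: the staircase and the potential.** Let $\kappa_n=\min_{i\ge n}k_{v_i}$. This sequence is nondecreasing and lies in $[h,k_{v_N}]$. In particular, $\kappa_n<2h$ and $\kappa_n\le H$. Arm $\kappa_n$ is the arm of a selected pull at or after $v_n$, so

$$m_{\kappa_n}(v_n)\le m.\tag{6}$$

Let $Z_n$ be as in Lemma 6. Define

$$F_a(u)=m_a(u)\big(I_a(u)-\lambda\big)=m_a(u)\big(\bar\mu_a(u)-\lambda\big)-\sqrt{Lm_a(u)/a},$$

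and put $\Phi_n=F_{\kappa_n}(v_n)$. By (4)–(6), and since $\kappa_N=k_{v_N}$,

$$\Phi_1\ge-3mr,\qquad\Phi_N\le0.\tag{7}$$

No pull strictly between $v_n$ and $v_{n+1}$ samples arm $\kappa_{n+1}$. Such a pull $u$ would have $k_u\ge\kappa_{n+1}\ge h$ and $m_{k_u}(u)\le m_{\kappa_{n+1}}(v_{n+1})\le m$, so it would be selected. Therefore

$$\Phi_{n+1}=F_{\kappa_{n+1}}(v_n+1).\tag{8}$$

**Step 3: the drift when $\kappa_{n+1}=\kappa_n=a$.** Pull $v_n$ gives arm $a$ the sample $\mu_a+Z_n$. By (8) and the inequality $\sqrt{x+1}-\sqrt x\le1/(2\sqrt x)$,

$$\Phi_{n+1}-\Phi_n\ge Z_n+\mu_a-\lambda-\tfrac12r_a(v_n).$$

By (5), some pull $2\le w\le v_1$ has $\ell_w\ge\lambda-\eta r$. On $\mathcal O$,

$$\lambda-\eta r\le I_a(w)\le\mu_a-(1-\theta)r_a(w)\le\mu_a-(1-\theta)r_a(v_n).$$

Also, $r_a(v_n)\ge r/2$ by (6) and $a<2h$. Combining these bounds,

$$\Phi_{n+1}-\Phi_n\ge Z_n+\big(\tfrac12-\theta\big)r_a(v_n)-\eta r\ge Z_n+\eta r.\tag{9}$$

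**Step 4: no loss when $a'=\kappa_{n+1}>\kappa_n=a$.** Here $k_{v_n}=a$, so pull $v_n$ does not sample $a'$. We have $I_{a'}(v_n)\ge\ell_{v_n}=I_a(v_n)$, as well as $\ell_{v_n}-\lambda\le0$ and $m_{a'}(v_n)\le m_a(v_n)$. By (8),

$$\Phi_{n+1}=F_{a'}(v_n)\ge m_{a'}(v_n)(\ell_{v_n}-\lambda)\ge m_a(v_n)(\ell_{v_n}-\lambda)=\Phi_n.\tag{10}$$

**Step 5: summation.** Let $J$ consist of $N$ and the indices $n$ covered by Step 4. Since $\kappa_n$ increases at most $h-1$ times, $|J|\le h$. Sum (9) and (10), and apply (7) and Lemma 6:

$$\eta r(N-h)\le3mr-\sum_{n\notin J}Z_n\le3mr+2\Lambda\sqrt{LN/h}+2h\sqrt{L/h}.$$

Since $\sqrt{L/h}=r\sqrt m$, this reads

$$\eta(N-h)\le3m+2\Lambda\sqrt{mN}+2h\sqrt m.$$

Finally, $2\Lambda\sqrt{mN}\le\eta N/2+2\Lambda^2m/\eta$. Hence $N=O(\Lambda^2m+h\sqrt m)$. ∎

## F Proof of Theorem 8

On $\mathcal E$, every pull $2\le u\le U$ satisfies $\mu_{k_u}-2r_{k_u}(u)\le I_{k_u}(u)\le\mu^*$. Thus

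$$\Delta_{k_u}\le2r_{k_u}(u).\tag{11}$$

**Long arms.** Arms longer than $H$ exist only if $H=\sqrt T$. On $\mathcal E$, they contribute at most $2T\sqrt{L/H}=2\sqrt L\,H^{3/2}$.

**Short arms on $\mathcal E\cap\mathcal O\cap\mathcal B$.** By (11), a pull of type $(h,m)$ has regret at most $4\sqrt{Lh/m}$. Let $T_h$ be the number of slots in completed pulls of arms in $[h,2h)$, so that $N_{h,m}\le T_h/h$. When $m>h^2$, we have $h\sqrt m\le m$. Lemma 7 therefore gives

$$N_{h,m}=O\big(\min\{\Lambda^2m,\,T_h/h\}+h\sqrt m\;\mathbf 1\{m\le h^2\}\big).$$

Multiply by $4\sqrt{Lh/m}$ and sum over powers of two $m$. The first part decays geometrically on both sides of $m=T_h/(h\Lambda^2)$, so it sums to $O(\Lambda\sqrt{LT_h})$. The second part has $O(\Lambda)$ equal terms and sums to $O(\Lambda\sqrt L\,h^{3/2})$.

There are at most $\Lambda$ powers of two $h\le H$, and $\sum_hT_h\le T$. By Cauchy–Schwarz, the total is

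$$O\big(\Lambda^{3/2}\sqrt{LT}+\Lambda\sqrt L\,H^{3/2}\big).$$

**Short arms on $\mathcal E\setminus\mathcal O$.** Let $n_k$ count the pulls of arm $k$ among pulls $2,\dots,U$. The $i$-th of them has $m_k\ge i$. By (11) and Cauchy–Schwarz, the arms $k\le H$ contribute at most

$$\sum_{k\le H}4\sqrt{Lkn_k}\le4\sqrt{LHT}.$$

Put $G=\max\{H^{3/2},\sqrt T\}$. By Lemma 5 and $K\ge H$, the contribution to the expectation is

$$O\big(L^{3/2}H^{23/18}T^{1/18}\big)=O\big(L^{3/2}G^{26/27}\big)=O\big(L^{3/2}T^{-1/54}G\big)=O(G).$$

The last step uses $L\le\frac32\log T$.

**The remaining event.** Estimation errors are always at most $1$, and radii are at most $\sqrt L$. Every arm pulled after initialization therefore has gap at most $2+\sqrt L$. Since $\mathbb P(\mathcal E^c\cup\mathcal B^c)\le3/T$, this event contributes $O(\sqrt L)$.

Adding the four contributions proves the theorem. ∎

## G Proof of Theorem 9

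Generate the observations from an independent stack for each age. Take an interval of $w$ ages and a power of two $x\le T$. By (2), the first $x$ centered observations at these ages sum to at most $\sqrt{2Lwx}$ in absolute value, except with probability $2e^{-4L}$. There are at most $K^2\Gamma$ such choices, so all these bounds hold with probability at least $1-1/T$. We work on this event.

The rounded count $\hat m_j(u)$ is nonincreasing in $j$. The ages $1,\dots,k$ therefore split into at most $\Gamma$ intervals on which it is constant. Let these have lengths $w_i$ and values $x_i$. Then

$$\Big|\sum_{j\le k}\big(\hat g_j(u)-\tilde g(j)\big)\Big|\le\sum_i\sqrt{2Lw_i/x_i}\le\beta\sqrt{V_k(u)}.$$

The optimal arm thus has index at most $\mu^*$, and $k_u\Delta_{k_u}\le2\beta\sqrt{V_{k_u}(u)}$ for $2\le u\le U$.

Each pull with $k_u\ge j$ increases $m_j$, so at most $x$ of these pulls have $\hat m_j(u)=x$. Hence

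$$\sum_{u=2}^U\frac{V_{k_u}(u)}{k_u}\le\sum_{j\le K}\frac1j\sum_{\substack{2\le u\le U\\k_u\ge j}}\frac1{\hat m_j(u)}\le\Gamma(1+\log K).$$

By Cauchy–Schwarz and $\sum_{u\le U}k_u\le T$,

$$\mathrm{Reg}\le2\beta\sqrt{T\,\Gamma(1+\log K)}=O\big(\sqrt{T\log K}\,\log^{3/2}T\big).$$

Off the event, every arm pulled after initialization has gap at most $2+\beta$. This adds $O(\beta)$ to the expectation. ∎
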